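# Singular Riemannian Barrier Systems with Diffusion Can Lose Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system (SRB): $\frac{d}{dt}\partial h(v)+\partial\Phi(v)\ni 0$ when $h$ and $\Phi$ are convex integral functionals. It is then the doubly nonlinear parabolic system $\partial_t u=\operatorname{div}DF(\nabla v)$, $u\in\partial\theta(v)$, with $v(x,t)\in\mathbb R^m$. Uniqueness is known when $\theta$ or $F$ is quadratic, and when $m=1$. We show that it fails in general. For the gradient-projection system, $\theta(v)=\frac12|v|^2+\delta_{\mathbb R^m_+}(v)$, with $m=9$ and one space variable, we construct a smooth uniformly convex $F$ and a Lipschitz datum with two strong solutions. With $m=36$ and three space variables, we construct smooth uniformly convex $\theta$ and $F$, whose derivatives of order at least two are bounded, and a smooth bounded datum whose solution becomes discontinuous at one point and then continues in two ways. Uniqueness also fails on a ball, with smooth Dirichlet data. For potentials of this smooth class, strong solutions are unique in dimensions one and two.

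**Keywords:** Gradient-projection systems, Hessian Riemannian metrics, doubly nonlinear parabolic systems, nonuniqueness, blow-up, self-similar solutions.

**AMS classification:** 35A02, 35B44, 35K40, 35K55, 47J35.

## 1 Introduction

The subject of this paper is uniqueness for the system

$$\text{(SRBD)}\qquad \partial_t u=\operatorname{div}DF(\nabla v),\qquad u\in\partial\theta(v),$$

where $v(x,t)\in\mathbb R^m$, $x\in\mathbb R^n$, and $\theta$, $F$ are convex. The letter D stands for diffusion. With $h(v)=\int\theta(v)$ and $\Phi(v)=\int F(\nabla v)$, it is an instance of the Singular Riemannian Barrier system

$$\text{(SRB)}\qquad \frac{d}{dt}\partial h(v(t))+\partial\Phi(v(t))\ni0 .$$

Attouch, Bolte, Redont and Teboulle [2] obtained (SRB) as the limit of interior descent methods whose barrier parameter vanishes. The choice $h=\frac12|\cdot|^2+\delta_C$ gave them a new gradient-projection system. For strongly convex $h$, and for $\Phi$ bounded below with a gradient that is Lipschitz on bounded sets, they proved existence in Hilbert space, and uniqueness when $\partial h(v_0)$ is a singleton. They also noted the formal link with phase transition models [9].

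In those models $\Phi$ is a gradient energy and $\partial\Phi$ is unbounded. Existence is classical (Alt-Luckhaus [1], DiBenedetto-Showalter [5]), and Hynd [7] has studied partial regularity. Uniqueness is known in three situations:

- $\theta$ is quadratic, by the theory of Brézis [4];
- $F$ is quadratic [1, 5], because $u$ then follows a subgradient flow (see Berthier and Pillaud-Vivien [3] for a recent use of this fact);
- $m=1$, by the $L^1$ contraction principle of Otto [14].

To our knowledge the case of a system with two nonlinearities has remained open, even for smooth uniformly convex potentials. We ask two questions.

- Does the gradient-projection system of [2] determine its trajectory when $\Phi$ is a smooth convex gradient energy?
- Do a smooth metric and smooth data guarantee uniqueness?

The first answer is negative, already for $n=1$ (theorem 2.1). The second depends on the dimension. Strong solutions are unique for $n\le2$ (theorem 3.2). For $n=3$, and this is our main result, a smooth solution can develop a singularity and then branch (theorems 3.1 and 7.1). The examples have $9$ and $36$ components, and their integrands are built for the purpose.

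As a by-product we find a solution of $\partial_t\nabla\vartheta(v)=\Delta v$, with $n=3$, $m=4$ and $\vartheta$ smooth and uniformly convex, which becomes discontinuous in finite time (theorem 5.1). Trokhimtchouk [17] proved that this cannot happen for radial $\vartheta$.

The mechanism of branching is the following. For two solutions, convexity of $F$ gives
$$\int\partial_t(u-\tilde u)\cdot(v-\tilde v)\,dx\le0 .$$
If $\theta$ is quadratic, the left side is the derivative of a squared distance. Otherwise the pair $(u-\tilde u,v-\tilde v)$ can travel around a loop of nonzero area. A fast wave running around this loop satisfies the inequality while the two solutions separate. The integrand $F$ is then fitted to the wave, and additional components tell it where the wave is.

Several ingredients have precedents. Ohta and Sturm [13] explained the failure of contraction for Finsler gradient flows by a mismatch between two inner products. Fitting a convex integrand to a prescribed solution is the method of Šverák-Yan [16] and Mooney-Savin [11]. Self-similar blow-up for other parabolic systems is due to Stará-John [15] and Mooney [10], and self-similar branching is the scenario of Jia-Šverák [8]. The closest earlier nonuniqueness results we know are the abstract examples of [5], and those of Müller, Rieger and Šverák [12], where $F$ is quasiconvex but not convex.

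## 2 The model example. The gradient-projection system with diffusion.

Call a function on a Euclidean space *regular* if it is $\mathcal C^\infty$, its Hessian is bounded below by a positive multiple of the identity, and its derivatives of each order $\ge2$ are bounded. We assume:

**H1.** $\theta:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and strongly convex;

**H2.** $F:\mathbb R^{m\times n}\to\mathbb R$ is regular;

**H3.** $v_0:\mathbb R^n\to\mathbb R^m$ is Lipschitz, and $u_0$ is measurable with $u_0\in\partial\theta(v_0)$ a.e.

**Definition.** A pair $(u,v)$ is a *strong solution* of (SRBD) on $[t_0,T]$ with data $(u_0,v_0)$ if

1. $u-u_0\in H^1(t_0,T;L^2(\mathbb R^n))$ and $u(t_0)=u_0$,
2. $v-v_0\in L^\infty(t_0,T;H^1(\mathbb R^n))$,
3. $u\in\partial\theta(v)$ a.e., and the equation holds in the sense of distributions.

Since $v=\nabla\theta^*(u)$ and $\nabla\theta^*$ is Lipschitz, $v-v_0$ also belongs to $H^1(t_0,T;L^2)$.

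In our examples $f_0=\operatorname{div}DF(\nabla v_0)$ lies in $H^{-1}$. Then $w=v-v_0$ solves (SRB) in $L^2(\mathbb R^n;\mathbb R^m)$ for the convex lower semicontinuous functions
$$h(w)=\int[\theta(v_0+w)-\theta(v_0)-u_0\cdot w],$$
$$\Phi(w)=\int[F(\nabla v_0+\nabla w)-F(\nabla v_0)-DF(\nabla v_0):\nabla w]-\langle f_0,w\rangle ,$$
with $\Phi=+\infty$ outside $H^1$.

For $0\le s<1$, let $\theta_s$ be the function whose conjugate has gradient $u\mapsto(\max(u_i,su_i))_i$. Thus $\theta_0=\frac12|\cdot|^2+\delta_{\mathbb R^m_+}$ is the model example of [2], the Lotka-Volterra system with vanishing barrier. For $s>0$, the constraint is replaced by a quadratic penalty.

**Theorem 2.1** *Let $n=1$, $m=9$ and $\theta=\theta_s$ with $0\le s<1$. There exist a regular $F$, equal to $\frac12|\cdot|^2$ outside a compact set, and a vector $c$ with positive entries, such that (SRBD) has two distinct strong solutions on every interval $[0,T]$ with data*
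$$u_0(x)=v_0(x)=c\,|x| .$$
*Both solutions are $\mathcal C^\infty$ for $t>0$ and uniformly Lipschitz in $x$.*

The proof is in section 4. For $s=0$ we have $h=\frac12\|\cdot\|^2+\delta_C$ with $C=\{w\ge-v_0\}$, and $\partial h(0)$ is a singleton. So the uniqueness assertion of [2, theorem 3.1] does not extend to gradient energies. The classical gradient-projection system $\dot w+\partial(\Phi+\delta_C)(w)\ni0$ has exactly one solution for the same $\Phi$ and $C$, by [4].

## 3 The main result. Branching from smooth data.

When $\theta$ is regular, $u=\nabla\theta(v)$, and we call $v$ itself the solution.

**Theorem 3.1** *Let $n=3$ and $m=36$. There exist regular $\theta$ and $F$, and two bounded strong solutions $v^+,v^-$ of (SRBD) on $[-1,1]$, such that*

- **a.** *their common initial value is $\mathcal C^\infty$, and is bounded with all its derivatives;*
- **b.** *both are $\mathcal C^\infty$ away from the point $(x,t)=(0,0)$, and $v^\pm(\cdot,0)$ is discontinuous at $0$;*
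- **c.** *$v^+(t)=v^-(t)$ for $t\le0$, and $v^+(t)\ne v^-(t)$ for $t>0$.*

The proof occupies sections 4 to 6. The dimension cannot be lowered.

**Theorem 3.2** *If $n\le2$ and $\theta$, $F$ are regular, (SRBD) has at most one strong solution with given data.*

**Proof.** Let $v,\tilde v$ be two solutions, and set $w=v-\tilde v$ and $B=\int_0^1\nabla^2\theta(\tilde v+\tau w)\,d\tau$. Then $u-\tilde u=Bw$. The matrix $B$ is symmetric, bounded and uniformly positive, and $|\partial_tB|\le C(|\partial_tv|+|\partial_t\tilde v|)$ is square integrable in space and time. Testing the difference of the equations with $w$ gives, for some $\alpha>0$,
$$\frac{d}{dt}\int Bw\cdot w+\alpha\|\nabla w\|_2^2\le\|\partial_tB\|_2\|w\|_4^2\le C\|\partial_tB\|_2\|w\|_2\|w\|_{H^1}.$$
The last step uses $n\le2$. Young's inequality bounds the derivative on the left by $C(1+\|\partial_tB\|_2^2)\int Bw\cdot w$. Gronwall's lemma gives $w=0$. $\square$

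## 4 Pairs of self-similar profiles.

We treat two cases together.

**(I)** $n=1$, $\beta=1$, and $\sigma(u)=\max(u,su)$ with $0\le s<1$.

**(II)** $n=3$, $\beta=0$, $s=\frac12$, and $\sigma$ is smooth and odd, with $\frac12\le\sigma'\le1$, $\sigma'=1$ on $[0,1]$ and $\sigma'=s$ on $[2,\infty[$.

A *profile* is a quadruple $(U,V,p,q)$ of smooth real functions of $r>0$ such that
$$p=V'+\frac{n-1}{r}V,\qquad q'=\frac12(\beta U-rU').\tag{1}$$
Put $r=|x|/\sqrt t$ and $\omega=x/|x|$. In case (I), the functions $u=\sqrt t\,U(r)$ and $v=\sqrt t\,V(r)$ satisfy
$$\partial_xv=p\,\omega,\qquad \partial_tu=\partial_x(q\,\omega).\tag{2}$$
In case (II), the vector fields $u=U(r)\omega$ and $v=V(r)\omega$ satisfy
$$\operatorname{div}v=t^{-1/2}p,\qquad\partial_tu=\nabla(t^{-1/2}q),\qquad \Delta v=\nabla\operatorname{div}v.\tag{3}$$

A profile is *caloric* on an interval if $U=V$ and $q=p$ there. Caloric profiles form a two-dimensional space, spanned by
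$$\text{(I)}\quad Z_\infty=r,\qquad Z=r\operatorname{erf}(r/2)+\tfrac{2}{\sqrt\pi}e^{-r^2/4};$$
$$\text{(II)}\quad Z_\infty=1-2r^{-2},\qquad Z=(1-2r^{-2})\operatorname{erf}(r/2)+\tfrac{2}{\sqrt\pi\,r}e^{-r^2/4}.$$
The function $Z$ is analytic on $\mathbb R$. It is even and positive in case (I), and odd with $Z'(0)>0$ in case (II). The difference $T=Z_\infty-Z$ has Gaussian decay, with all its derivatives. With $p_\infty=1$ in case (I) and $p_\infty=2/r$ in case (II),
$$p_Z=p_\infty\operatorname{erf}(r/2)>0,\qquad p_T=p_\infty\operatorname{erfc}(r/2)>0 .$$

Profiles in this section are caloric near $0$, which fixes the constant in $q$. Adding $\zeta\in\mathcal C_c^\infty(]0,\infty[)$ to $U$ changes $q$ by
$$-\frac r2\,\zeta+\frac{\beta+1}{2}\int_0^r\zeta .\tag{4}$$
This change has compact support when $\int\zeta=0$. Set $J=[1,5]$.

**Lemma 4.1** *There are profiles $(U_j^\pm,V_j^\pm,p_j^\pm,q_j^\pm)$, $0\le j\le3$, such that*

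- **a.** *$V_j^\pm=\sigma(U_j^\pm)$, except that $V_0^\pm=U_0^\pm$ in case (II);*
- **b.** *they are caloric outside $J$. On $]0,1]$, $U_j^\pm$ is a multiple of $Z$. On $[5,\infty[$, $U_j^\pm-c_jZ$ is a multiple of $T$, where $c_j>0$ in case (I) and $c_j=0$ in case (II);*
- **c.** *the vectors $p^\pm,q^\pm\in\mathbb R^4$ satisfy $(q^+-q^-)\cdot(p^+-p^-)>0$ for all $r>0$.*

**Proof.** *The pair $j=0$.* Choose a smooth $W$ equal to $Z$ on $]0,2]$ and to $T$ on $[3,\infty[$. By (4) we may adjust $W$ inside $]2,3[$ so that the profile with $U=V=W$ is caloric on both intervals. Then $q_Wp_W=p_W^2>0$ on them.

In case (II) put $U_0^\pm=\pm\Lambda W$. In case (I) put $U_0^\pm=\Lambda(MZ\pm W)$, with $M$ so large that these functions are positive. The number $\Lambda>0$ is chosen below.

*The pairs $j=1,2,3$.* Let $I=[\frac32,\frac72]$. Put $S^+=Z$ in case (I) and $S^+=0$ in case (II). Choose a smooth $S^-$ such that $S^--S^+$ is supported in $]1,5[$ and has integral zero, and such that:

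- in case (I), $S^-<0$ on $I$, and $S^-$ vanishes to infinite order at its zeros;
- in case (II), $S^-=3$ on $I$.

Then $\sigma(S^\pm)$ is smooth. The function $\sigma$ is affine with slope $1$ near $S^+(I)$, and affine with slope $s$ near $S^-(I)$.

Let $\chi$ be smooth, supported in $I$, and equal to $1$ on $[2,3]$. Since $s\ne1$, there are complex numbers $b_\pm$ with
$$b_+-b_-=1,\qquad b_+-s\,b_-=i .$$
For $k\ge1$ define
$$\zeta_j=e^{2\pi ij/3}\Big(\frac{\chi e^{ikr}}{ik}\Big)',\qquad U_j^\pm=S^\pm+\varepsilon\operatorname{Re}(b_\pm\zeta_j).$$
Fix $\varepsilon>0$, independent of $k$, so small that $U_j^\pm(I)$ stays in the corresponding affine range of $\sigma$. Each $\zeta_j$ has integral zero, so **a** and **b** hold.

The oscillating parts of $U_j^+-U_j^-$ and $V_j^+-V_j^-$ are $\varepsilon\operatorname{Re}\zeta_j$ and $\varepsilon\operatorname{Re}(i\zeta_j)$. Put $\gamma_j=kr+2\pi j/3$. By (1) and (4), the oscillating parts of $q_j^+-q_j^-$ and $p_j^+-p_j^-$ are
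$$-\varepsilon\tfrac r2\chi\cos\gamma_j+O(1/k)\qquad\text{and}\qquad-\varepsilon k\chi\cos\gamma_j+O(1).$$
Each of these sums to exactly zero over $j=1,2,3$, while the other parts do not depend on $j$. Hence the cross terms cancel, and
$$(q^+-q^-)\cdot(p^+-p^-)=4\Lambda^2q_Wp_W+\tfrac34\varepsilon^2kr\chi^2+\mathcal R(r).$$
The remainder $\mathcal R$ vanishes outside $J$ and is bounded independently of $k$ and $\Lambda$. Choose $\Lambda$ so that the right side is positive outside $[2,3]$ for every $k$. Then choose $k$ so that it is positive on $[2,3]$. $\square$

Our two solutions will differ by the exchange of the $+$ and $-$ profiles. Write $y=(y^1,y^2)\in\mathbb R^4\times\mathbb R^4$, and set
$$y^\pm(r)=(p^\pm,p^\mp),\qquad d(r)=\sum_\pm\big(q^\pm\cdot(p^\pm)'-(q^\pm)'\cdot p^\pm\big).$$
The function $d$ vanishes outside $J$.

**Lemma 4.2** *There is a smooth function $g_0(r,y)$ which is a polynomial of degree at most two in $y$, is symmetric in $y^1,y^2$, and vanishes for $r\notin J$. The matrix $\mathrm{Id}+\nabla_y^2g_0$ is uniformly positive definite, and at $y=y^\pm(r)$*
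$$y+\nabla_yg_0=(q^\pm,q^\mp),\qquad y\cdot\nabla_yg_0=2g_0,\qquad\partial_rg_0=-d/2 .\tag{5}$$

**Proof.** Put $\bar p=\frac12(p^++p^-)$ and $\hat p=\frac12(p^+-p^-)$. Define $\bar q,\hat q$ likewise, and $\bar y,\hat y$ from $y^1,y^2$. By lemma 4.1**c**, the matrix
$$A=\mathrm{Id}-\frac{\hat p\otimes\hat p}{|\hat p|^2}+\frac{\hat q\otimes\hat q}{\hat q\cdot\hat p}$$
(the BFGS update of the identity) is smooth and positive definite. It maps $\hat p$ to $\hat q$, and it equals $\mathrm{Id}$ outside $J$. Set
$$g_0=(\bar q-\bar p)\cdot(2\bar y-\bar p)+(A-\mathrm{Id})\hat y\cdot\hat y .$$
Since $\frac12|y|^2=|\bar y|^2+|\hat y|^2$, the quadratic part of $\frac12|y|^2+g_0$ is $|\bar y|^2+A\hat y\cdot\hat y$. This gives the positivity.

At $y^\pm(r)$, the function $\frac12|y|^2+g_0$ has gradient $(q^\pm,q^\mp)$ and value $f=\frac12\sum_\pm q^\pm\cdot p^\pm$. The first two identities follow. The chain rule gives $\partial_rg_0=f'-\sum_\pm q^\pm\cdot(p^\pm)'=-d/2$. $\square$

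**Lemma 4.3** *Consider a family of polynomials $g(y)$ of degree at most two, with bounded coefficients and $\mathrm{Id}+\nabla^2g\ge2\gamma\,\mathrm{Id}$, where $0<\gamma\le\frac12$. There is a radial $\eta\in\mathcal C_c^\infty$, equal to $1$ on any prescribed ball, such that $\mathrm{Id}+\nabla^2(\eta g)\ge\gamma\,\mathrm{Id}$ for the whole family.*

**Proof.** Take $\eta(y)=\eta_0(\delta\log(1+|y|^2))$, where $\eta_0\in\mathcal C_c^\infty(\mathbb R;[0,1])$ equals $1$ near $0$. Then $|\nabla^j\eta|\le C\delta(1+|y|)^{-j}$ for $j=1,2$. Therefore
$$\mathrm{Id}+\nabla^2(\eta g)=(1-\eta)\mathrm{Id}+\eta(\mathrm{Id}+\nabla^2g)+O(\delta),$$
and it suffices to take $\delta$ small. $\square$

**Proof of theorem 2.1.** We are in case (I). For $r\ge0$ put
$$g(r,y)=g_0(r,y)-\frac12\int_r^\infty d .$$
This function is constant for $r\le1$ and zero for $r\ge5$. Extend it by $g(-r,-y)=g(r,y)$. By (5), $\partial_rg=0$ at $y=y^\pm(r)$.

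Let $\varrho:\,]-1,1[\to\mathbb R$ be the inverse of $r\mapsto\operatorname{erf}(r/2)$. Take $\eta$ from lemma 4.3, equal to $1$ on an open ball containing $y^\pm([0,5])$. Set $G(e,y)=\eta(y)g(\varrho(e),y)$ for $|e|<1$, and $G=0$ otherwise. Then $G\in\mathcal C_c^\infty(\mathbb R\times\mathbb R^8)$. Define
$$F(e,y)=\tfrac12e^2+\tfrac12|y|^2+G(e/N,y).$$
The $yy$ block of its Hessian is at least $\gamma\,\mathrm{Id}$. The mixed block is $O(1/N)$, and the $ee$ entry is $1+O(N^{-2})$. So $F$ is regular for large $N$.

Now put
$$u^\pm=\sqrt t\,(NZ,U^\pm,U^\mp)(r),\qquad v^\pm=\sqrt t\,(NZ,V^\pm,V^\mp)(r).$$
These functions are smooth for $t>0$, and $v^\pm=\nabla\theta_s^*(u^\pm)$. We have
$$\partial_xv^\pm=\big(N\operatorname{erf}(x/2\sqrt t),\ \omega\,y^\pm(r)\big),$$
so the value of $\varrho$ along the solution is $x/\sqrt t$. By (5),
$$DF(\partial_xv^\pm)=\omega\,(Np_Z,q^\pm,q^\mp).$$
By (2), both pairs solve (SRBD).

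Lemma 4.1**b** shows that they have the same datum $c|x|$, with all entries of $c$ positive. The Gaussian decay gives $\|\partial_tu^\pm\|_2^2=Ct^{-1/2}$ and $\|\partial_x(v^\pm-v_0)\|_2^2=Ct^{1/2}$, so they are strong solutions. They differ because $U_0^+\ne U_0^-$ and both are positive. $\square$

**Remark.** This $F$ and this datum are invariant under the exchange of the last two groups of four components. Replace $\theta_s$ by any regular approximation that is invariant under permutations of the coordinates. By theorem 3.2, its strong solution has the same symmetry. Neither $v^+$ nor $v^-$ can therefore be a limit of such approximations with the same datum $v_0$.

## 5 Formation of a singularity.

We first need an extension lemma. Its smoothing step is that of Ghomi [6].

**Lemma 5.1** *Let $\mathcal M\subset\mathbb R^k$ be a compact embedded submanifold without boundary. Let $f:\mathcal M\to\mathbb R$ and $U:\mathcal M\to\mathbb R^k$ be smooth, with $df=U\cdot dv$, and put $\ell_a(v)=f(a)+U(a)\cdot(v-a)$. Assume that*

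- *$f(b)>\ell_a(b)$ for distinct $a,b\in\mathcal M$;*
- *the quadratic form $dU\cdot dv$ is positive definite on the tangent spaces of $\mathcal M$.*

*Then there is a regular $\vartheta$ on $\mathbb R^k$ with $\nabla\vartheta=U$ on $\mathcal M$.*

**Proof.** Let $\pi$ be the nearest point projection onto $\mathcal M$, and define $f_1(v)=\ell_{\pi v}(v)+\Lambda|v-\pi v|^2$ near $\mathcal M$. On $\mathcal M$ we have $f_1=f$ and $\nabla f_1=U$, and the tangential part of $\nabla^2f_1$ is $dU\cdot dv$. So $\nabla^2f_1$ is positive definite on $\mathcal M$ for large $\Lambda$.

On a small neighbourhood of $\mathcal M$ we then have $f_1(v)>\ell_a(v)$ for all $a\in\mathcal M\setminus\{v\}$. For $v$ near $a$ this follows from the Hessian, and otherwise from compactness. Patch $f_1$, by a cutoff, with a function $C(1+|v|^2)$ that exceeds every $\ell_a$. The resulting $f_2$ satisfies
$$f_2(v)-f_2(a)-\nabla f_2(a)\cdot(v-a)\ge\delta|v-a|^2\quad\text{for all }v\in\mathbb R^k\tag{6}$$
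for some $\delta>0$ and all $a\in\mathcal M$.

After decreasing $\delta$, (6) holds for all $a$ in a neighbourhood of $\mathcal M$: use the Hessian for $v$ near $a$, and continuity in $a$ for the other $v$. It also holds for all large $|a|$, because $f_2-C|v|^2$ is constant outside a compact set. Let $\mathcal O$ be the open set formed by these two regions.

Let $f_3$ be the convex envelope of $f_2-\delta|v|^2$, plus $\delta|v|^2$. It is strongly convex, and it equals $f_2$ on $\mathcal O$ by (6). Take a cutoff $\chi$ supported in $\mathcal O$ and equal to $1$ near $\mathcal M$ and near infinity. Mollifications $f_3^\varepsilon$ are uniformly strongly convex and converge to $f_3$ in $\mathcal C^2$ near $\operatorname{supp}\nabla\chi$. So $\vartheta=\chi f_3+(1-\chi)f_3^\varepsilon$ is regular for small $\varepsilon$. $\square$

In the rest of this section, $n=3$, $t<0$ and $r=|x|/\sqrt{-t}$.

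**Theorem 5.1** *There are a regular $\vartheta$ on $\mathbb R^3\times\mathbb R$, a number $\delta>0$, and a smooth solution $z=(\phi(r)\omega,\psi(r))$ of*
$$\partial_t\nabla\vartheta(z)=\Delta z\qquad\text{in }\mathbb R^3\times\,]-\infty,0[$$
*such that*

- **a.** *$\phi=1+2r^{-2}$ and $\psi=0$ for large $r$. In particular $z$ is bounded and tends to $(x/|x|,0)$ as $t\uparrow0$;*
- **b.** *$\nabla\vartheta(\xi,0)=(\xi,0)$ for $|\xi|\le1+\delta$;*
- **c.** *for every $r>0$ we have $\phi>0$, and either $\psi'>0$ or $r\phi'/\phi\notin\,]0,1]$;*
- **d.** *$\phi'(0)>0$, and it can be made arbitrarily small.*

**Proof.** If $\nabla\vartheta(z)=(\phi^*(r)\omega,\psi^*(r))$, the equation reads
$$(\phi^*)'=\frac2r\Big(\phi''+\frac2r\phi'-\frac2{r^2}\phi\Big),\qquad(\psi^*)'=\frac2{r^3}(r^2\psi')'.\tag{7}$$
We choose $\phi$ and $\psi$, define $\phi^*$ and $\psi^*$ by (7) with $\phi^*(0)=\psi^*(\infty)=0$, and then apply lemma 5.1. The parameters are chosen in the order $\varepsilon$, $K$, $R$. Fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty[$.

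*Step 1: the function $\phi$.* Let $\phi_0=r\nu(r)$, where $\nu$ is smooth and positive and

- $\nu=1+r^2/\varepsilon^2$ on $[0,\varepsilon]$;
- $\nu$ is nondecreasing on $[0,1]$, with $\nu(1)=3$;
- on $[1,\infty[$, $\nu$ does not depend on $\varepsilon$, and $\phi_0=1+1/r$ for $r\ge2$.

Equation (7) gives
$$\phi_0^*=2\nu'+8\int_0^r\frac{\nu'(\tau)}{\tau}\,d\tau .$$
So $\phi_0^*=20r/\varepsilon^2$ on $[0,\varepsilon]$, $\phi_0^*>0$ on $]0,1]$, and $\phi_0^*\ge16/\varepsilon-C$ on $[1,\infty[$. Fix $\varepsilon$ small. Then $\phi_0^*>0$ for all $r>0$, and $B_0=\phi_0^*(\infty)$ is as large as we wish.

For $B\in[B_0/2,2B_0]$ and large $R$, put
$$\phi=\chi(r/2R)\,\phi_0+\big(1-\chi(r/2R)\big)\Big(1+\frac2{Br^2}\Big).$$
Then $\phi^*(\infty)$ is continuous in $B$ and equals $B_0+O(R^{-3})$. We may therefore choose $B$ with $\phi^*(\infty)=B$. This gives $\phi^*=B\phi$ for $r\ge4R$.

On $[2,2R]$ we have $\phi'=-r^{-2}$ and $(\phi^*)'\le-4r^{-3}$. Beyond $2R$ we have $\phi'<0$ and $(\phi^*)'=-4r^{-3}+O(r^{-4})<0$. In particular $\phi^*>0$ for all $r>0$.

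*Step 2: the function $\psi$.* Let $\rho$ be smooth, with $\rho=0$ on $[0,\varepsilon/4]$, $\rho'>0$ on $]\varepsilon/4,4[$, and $\rho=1$ on $[4,\infty[$. Define $\psi$ by
$$\psi'=K\rho(r)\chi(r/R)\,r^{-2},\qquad\psi(\infty)=0 .$$
Then $\psi=\psi^*=0$ for $r\ge2R$. Moreover $(\psi^*)'\ge0$ for $r\le R$, and $|(\psi^*)'|\le CKR^{-4}$ on $[R,2R]$. Given $K$, for large $R$ we obtain
$$0\le\psi'\le K|\phi'|\ \text{ on }[2,\infty[,\qquad K|(\psi^*)'|\le\tf12|(\phi^*)'|\ \text{ on }[R,2R].\tag{8}$$

*Step 3: monotonicity.* Let $\Gamma$ be the plane curve $r\mapsto(\phi,\psi)$, $0\le r\le\infty$, continued by the segment from $(1,0)$ to $(0,0)$. On this segment put $(\phi^*,\psi^*)=(B\phi,0)$. We use $r$ as the parameter up to $4R$, and $-\phi$ afterwards. The part of $\Gamma$ beyond $r=2$ is called the tail.

For parameter values $a\ne b$, in either order, set
$$D(a,b)=D_1+D_2=\int_a^b(\phi(b)-\phi)\,d\phi^*+\int_a^b(\psi(b)-\psi)\,d\psi^* .$$
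We claim that, for $K$ and then $R$ large,
$$D(a,b)>0,\qquad\text{and}\qquad\phi'(\phi^*)'+\psi'(\psi^*)'>0\ \text{ along }\Gamma .\tag{9}$$
There are three cases for the arc between $a$ and $b$.

- *The arc lies in $[0,\varepsilon]$.* All four functions are nondecreasing there, and $\phi,\phi^*$ have positive derivatives. So (9) holds.
- *The arc lies in the tail.* Now $\phi$ and $\phi^*$ have negative derivatives, so the integrand of $D_1$ contributes positively. That of $D_2$ contributes negatively only on $[R,2R]$. There, by (8), it is at most half of the former in absolute value. The second inequality in (9) follows from (8) in the same way.
- *The arc meets $]\varepsilon,2[$.* Let $l$ be the length of its intersection with $[\varepsilon/2,3]$. Either the arc lies in this interval, or $l\ge\varepsilon/2$. Since $\phi$ and the total variation of $\phi^*$ are bounded independently of $K$ and $R$, we get $|D_1|\le Cl^2$ in both situations. On $[\varepsilon/2,3]$, both $\psi'$ and $(\psi^*)'$ are at least $cK$. So the part of $D_2$ coming from $r\le R$ is at least $c'K^2l^2$. The part coming from $[R,2R]$ is $O(K^2R^{-3})$, and it is present only if $l\ge\varepsilon/2$. Thus $D>0$. Also $\phi'(\phi^*)'+\psi'(\psi^*)'\ge c^2K^2-C$ on $[\varepsilon,2]$.

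This proves (9). It follows that $\Gamma$ is immersed. It is also injective, since $D(a,b)+D(b,a)$ vanishes when $a$ and $b$ give the same point.

*Step 4: the potential.* Let $\mathcal M=\{(\phi\,\omega,\psi)\}\subset\mathbb R^4$ be the hypersurface of revolution generated by $\Gamma$. It is compact, embedded, and flat near both poles. Put $U=(\phi^*\omega,\psi^*)$, and let $f$ be a primitive of $\phi^*d\phi+\psi^*d\psi$.

These data are smooth, including at the poles: near the first pole they are smooth functions of the coordinate $r\omega$, and near the second one $U(\xi,0)=(B\xi,0)$. We have
$$f(b,\omega')-\ell_{(a,\omega)}(b,\omega')=D(a,b)+\phi^*(a)\phi(b)(1-\omega\cdot\omega'),$$
$$dU\cdot dv=d\phi^*d\phi+d\psi^*d\psi+\phi^*\phi\,|d\omega|^2 .$$
By (9), the first expression is positive for distinct points. The second is positive definite, also at the poles. Lemma 5.1 now provides $\vartheta$.

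Finally, replace $z(x,t)$ by $z(x,Bt)$ and $\vartheta$ by $\vartheta/B$. This gives **a** and **b**, and $\phi'(0)=B^{-1/2}$ gives **d**. Property **c** is not affected by this rescaling. Before it, $r\phi'/\phi>1$ on $]0,\varepsilon]$, $\psi'>0$ on $]\varepsilon/4,R]$, and $\phi'<0$ on $[2,\infty[$. $\square$

## 6 Proof of the main result.

We are in case (II) of section 4, and $r=|x|/\sqrt{|t|}$.

*Step 1: the components that locate the wave.* Apply theorem 5.1 twice, to obtain $(\vartheta^1,z^1)$ and $(\vartheta^2,z^2)$ with different values of $\phi'(0)$. For $t>0$, continue both solutions by $(Z(r)\omega,0)$.

The function $\kappa=rZ'/Z$ satisfies
$$r\kappa'=2-\kappa-\kappa^2-\tfrac12r^2\kappa,\qquad\kappa=1-r^2/10+O(r^4).$$
It cannot reach $0$, since $\kappa'$ would be positive there. At a first positive zero of $\kappa'$ we would have $\kappa''=-\kappa<0$, which is impossible. Hence, for $r>0$,
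$$0<Z<1,\qquad0<\kappa<1,\qquad\kappa'<0 .\tag{10}$$
By theorem 5.1**b**, each $z^i$ solves $\partial_t\nabla\vartheta^i(z^i)=\Delta z^i$ for $t>0$ as well.

For $x\ne0$ and small $t<0$, the vector part of $z^i$ is $(1-2t/|x|^2)\,\omega$. For $t>0$ it differs from this expression by $-T(r)\omega$, which is flat at $t=0$. So $z^i$ is smooth away from $(0,0)$.

*Step 2: a corrector.* We need one more profile, with $U_4=V_4$, such that
$$q_4=a\,p_4,\qquad a'p_4^2=d,\qquad a=1\ \text{ on }[5,\infty[ ,\tag{11}$$
for a smooth $a(r)$ bounded below by a positive constant. Write $(V_4,q_4)=\mu(V,q)$. The equations become
$$V'=\frac qa-\frac2rV,\qquad q'=-\frac r2V',\qquad a'=\frac{a^2d}{\mu^2q^2}.$$
On $]0,1]$ take $a=a_0\in[\frac12,2]$ and $V=Z(r/\sqrt{a_0})$.

With $\mu^{-2}$ replaced by $0$, these formulas give a solution on all of $]0,5]$, and its $q$ is positive. So for large $\mu$ the solution exists up to $r=5$, and $a-a_0\to0$ uniformly in $r$ and $a_0$ as $\mu\to\infty$. By the intermediate value theorem, some $a_0$ gives $a(5)=1$.

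Beyond $r=5$ the profile is caloric. As $\mu\to\infty$, we have $a_0\to1$ and $V\to Z$ uniformly on $]0,\infty[$. Fix $\mu$ so large that $c=V_4(\infty)>0$ and $|V_4|\le(1+\delta)c$, where $\delta$ is the number attached to $\vartheta^1$. Define
$$z^3=c\,z^1\quad(t\le0),\qquad z^3=(V_4(r)\omega,0)\quad(t>0),\qquad\vartheta^3=c^2\vartheta^1(\cdot/c).$$
As in step 1, $z^3$ is smooth away from $(0,0)$, and $\nabla\vartheta^3(z^3)=z^3$ for $t>0$.

*Step 3: the two solutions and the metric.* Let $w^\pm\in(\mathbb R^3)^8$ be zero for $t\le0$. For $t>0$, let it be the list of the eight vector fields $V_j^\pm\omega$, $V_j^\mp\omega$, $0\le j\le3$. By lemma 4.1**b**, it is smooth away from $(0,0)$. With $N$ to be chosen, set
$$v^\pm=(Nz^1,Nz^2,z^3,w^\pm)\in\mathbb R^{36}.$$
Let $\theta$ be the sum of the following functions of the separate blocks:

- $N^2\vartheta^1(\cdot/N)$, $N^2\vartheta^2(\cdot/N)$ and $\vartheta^3$ for the first three;
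- $\frac12|\xi|^2$ for the two blocks with $j=0$;
- $\int_0^{|\xi|}\sigma^{-1}$ for the remaining six.

Then $\theta$ is regular. By lemma 4.1**a**, its gradient maps $V_j^\pm\omega$ to $U_j^\pm\omega$.

*Step 4: reading $r$ and $t$ from a gradient.* Add to $y$ a ninth coordinate $y_4$, and add $p_4$ to $y^\pm(r)$. Put
$$g(r,y)=g_0(r,y)+\tfrac12(a(r)-1)\,y_4^2 .$$
By (5) and (11), at $y=y^\pm(r)$ we have
$$y+\nabla_yg=(q^\pm,q^\mp,q_4),\qquad y\cdot\nabla_yg=2g,\qquad\partial_rg=0 .\tag{12}$$
Moreover $\mathrm{Id}+\nabla_y^2g\ge2\gamma\,\mathrm{Id}$ for some $\gamma\in\,]0,\frac12]$. The function $g$ vanishes for $r\ge5$, and it equals $\frac12(a_0-1)y_4^2$ for $r\le1$.

Let $E$ be the gradient of the vector part of $z^1$. For $t>0$ its eigenvalues are $t^{-1/2}(Z/r)\,(\kappa,1,1)$. Hence
$$\frac{|E|^2}{(\operatorname{tr}E)^2}=\frac{\kappa^2+2}{(\kappa+2)^2}=:\iota(r),$$
and $\iota'>0$ by (10).

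Now let $E$ be any matrix with $\operatorname{tr}E>0$. If $|E|^2/(\operatorname{tr}E)^2$ lies in the range of $\iota$, define
$$\varrho=\iota^{-1}\Big(\frac{|E|^2}{(\operatorname{tr}E)^2}\Big),\qquad\lambda=\frac{\operatorname{tr}E}{p_Z(\varrho)},\qquad G_0(E,y)=\lambda^2g(\varrho,y/\lambda).$$
Extend $G_0$ by $\frac12(a_0-1)y_4^2$ below this range and by $0$ above it. It is smooth on $\{\operatorname{tr}E>0\}$, and positively homogeneous of degree two in $(E,y)$.

For $t>0$ we have $\varrho=r$ and $\lambda=t^{-1/2}$ along $z^1$. The last two identities in (12) say that the derivatives of $G_0$ in $\lambda$ and $\varrho$ vanish at $y=t^{-1/2}y^\pm(r)$. At these points, therefore,
$$\nabla_EG_0=0,\qquad y+\nabla_yG_0=t^{-1/2}(q^\pm,q^\mp,q_4).\tag{13}$$

*Step 5: separating the past from the future.* Let $e=(\nabla z^1,\nabla z^2)$. It does not vanish, and $e/|e|$ depends only on $r$, $\omega$ and the sign of $t$. Let $\mathcal K^+$ be the set of its values for $t>0$ and $r\le5$. Let $\mathcal K^-$ be the set of its values for $t<0$, including the limits as $r\to\infty$. Both sets are compact, and we claim that they are disjoint.

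On $\mathcal K^+$ the two blocks are equal and their scalar parts have zero gradient. By (10), the matrix $E$ is positive definite there, and its largest eigenvalue is multiple.

On $\mathcal K^-$ the eigenvalues of $E$ are proportional to $(\phi',\phi/r,\phi/r)$. At $r=0$ the two blocks differ. For $0<r<\infty$, theorem 5.1**c** shows that the scalar part has a nonzero gradient, or $E$ is not positive definite, or its largest eigenvalue is simple. At $r=\infty$, $E$ is singular. The claim follows.

Choose three smooth cutoffs with values in $[0,1]$:

- $\chi_1$ on the unit sphere, equal to $1$ near $\mathcal K^+$, with support in $\{\operatorname{tr}E>0\}\setminus\mathcal K^-$;
- $\chi_2$ on $[0,\infty[$, zero near $0$, and equal to $1$ on an open half-line containing all values of $|e|$ for $0<t\le1$, $r\le5$;
- $\eta$ from lemma 4.3, applied to the family $G_0(E/|e|,\cdot)$ with $e/|e|\in\operatorname{supp}\chi_1$, and equal to $1$ on an open ball containing all values of $t^{-1/2}y^\pm(r)/|e|$ for $r\le5$.

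Regarding $e$ and $y$ as free variables, set
$$G(e,y)=\chi_1(e/|e|)\,\chi_2(|e|)\,\eta(y/|e|)\,G_0(E,y).$$
This function is smooth. It is supported in a cone $|y|\le C|e|$ and is homogeneous of degree two for large $|e|$, so its derivatives of order at least two are bounded. Also $\mathrm{Id}+\nabla_y^2G\ge\gamma\,\mathrm{Id}$.

Along $v^\pm$, the function $G$ vanishes locally when $t<0$. It coincides locally with $G_0$ when $0<t\le1$; for $r>5$ both are zero.

*Step 6: the integrand.* Split a $36\times3$ matrix into three parts: the rows $P_0$ of the first two blocks, the row $\pi$ of the scalar part of $z^3$, and nine $3\times3$ matrices $P_i$. The latter correspond to $w^\pm$ and to the vector part of $z^3$. With $y=(\operatorname{tr}P_i)_i$, define
$$F=\tfrac12|P_0|^2+\tfrac12|\pi|^2+\frac\gamma4\sum_i|P_i|^2+\frac12\Big(1-\frac\gamma2\Big)|y|^2+G(P_0/N,y).$$
The last two terms together are convex in $y$. So the Hessian of $F$ in $(\pi,P_i)$ is at least $\frac\gamma2\mathrm{Id}$. The mixed block with $P_0$ is $O(1/N)$, and the $P_0$ block is $\mathrm{Id}+O(N^{-2})$. Fix $N$ so large that $F$ is regular.

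By step 5 and (13), $\nabla_eG=0$ along $v^\pm$. So the flux of the first two blocks, and of the scalar part of $z^3$, is their own gradient, and their equations hold.

Each of the nine remaining blocks $v_i$ is a radial vector field, so $\Delta v_i=\nabla\operatorname{div}v_i=\nabla y_i$. The divergence of its flux is
$$\frac\gamma2\Delta v_i+\nabla\Big(\big(1-\tfrac\gamma2\big)y_i+\partial_{y_i}G\Big)=\nabla(y_i+\partial_{y_i}G).$$
For $t<0$ this is $\Delta v_i$, as required. For $t>0$ it is the time derivative of the corresponding block of $\nabla\theta(v^\pm)$, by (13) and (3). Thus $v^+$ and $v^-$ solve (SRBD) classically for $0<|t|\le1$.

Both functions are bounded, and their form for large $r$ gives
$$|\partial_tv^\pm|+|\nabla v^\pm|^2\le\frac{C}{|x|^2+|t|},\qquad\big|\nabla\big(v^\pm(t)-v^\pm(-1)\big)\big|\le\frac C{|x|^3}\quad(|x|\ge1).\tag{14}$$
Hence $\|\partial_tv^\pm\|_2^2\le C|t|^{-1/2}$, and $v^\pm(t)-v^\pm(-1)$ is bounded in $H^1$. They are strong solutions on $[-1,1]$.

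Properties **a** and **b** follow from the construction, the components of $v^\pm(\cdot,0)$ being multiples of $x/|x|$ or zero. Property **c** holds because $V_0^+\ne V_0^-$. $\square$

## 7 Extensions to boundary value problems and higher dimensions.

**7.1.** Nonuniqueness persists in the setting of [1], that is, on a bounded domain. Let $\Omega$ be the unit ball of $\mathbb R^3$.

We use the standard existence theorem for regular $\theta$, $F$ and smooth Dirichlet data (implicit time discretization, as in [1]). Every compatible initial value in $H^1(\Omega)$ has a solution in $H^1_tL^2_x\cap L^\infty_tH^1_x$. Its norm in this space is bounded in terms of the $H^1$ norm of the initial value and of the boundary data.

**Theorem 7.1** *For the $\theta$ and $F$ of theorem 3.1, there are $\mathcal C^\infty$ initial and Dirichlet data for which (SRBD) has two distinct solutions in $H^1(-1,1;L^2(\Omega))\cap L^\infty(-1,1;H^1(\Omega))$.*

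**Proof.** Let $\chi\in\mathcal C_c^\infty(\Omega)$ equal $1$ near $0$, and set
$$\tilde v^\pm=\chi v^\pm+(1-\chi)\,\frac{v^++v^-}2 .$$
These functions have the same smooth initial and boundary values. The difference $\tilde v^\pm-v^\pm$ is smooth, and it vanishes near $x=0$ and for $t\le0$. So $\tilde v^\pm$ solves the system up to a smooth residual $f^\pm$, which is zero for $t\le0$ and is $O(t^k)$ for every $k$.

Fix a sign and omit it. Let $v_\varepsilon$ equal $\tilde v$ for $t\le\varepsilon$, and continue it by an exact solution with the same boundary values. Write $u=\nabla\theta(v_\varepsilon)$, $\tilde u=\nabla\theta(\tilde v)$, and
$$\mathcal D(t)=\int_\Omega\big[\theta^*(u)-\theta^*(\tilde u)-\tilde v\cdot(u-\tilde u)\big].$$
This quantity is comparable to $\|v_\varepsilon-\tilde v\|_2^2$. For $t>\varepsilon$,
$$\mathcal D'=\int\partial_t(u-\tilde u)\cdot(v_\varepsilon-\tilde v)+\int\partial_t\tilde u\cdot\big[v_\varepsilon-\tilde v-\nabla^2\theta^*(\tilde u)(u-\tilde u)\big].$$
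By convexity of $F$, the first integral is at most $\|f\|_2\|v_\varepsilon-\tilde v\|_2$. By (14) and Taylor's formula, the second is at most $C\mathcal D/t$. So $\mathcal D'\le C\mathcal D/t+\|f\|_2^2$, and $\mathcal D(t)=O(t^k)$ for every $k$, uniformly in $\varepsilon$.

A subsequence of $v_\varepsilon$ converges in $\mathcal C([-1,1];L^2)$, and weakly in the space of the statement, to some $\bar v$. Testing the equation with $v_\varepsilon-\bar v$ and using the uniform convexity of $F$ shows that the gradients converge strongly in $L^2$. Hence $\bar v$ is a solution, and $\|\bar v-\tilde v\|_2=O(t^k)$ for every $k$.

On the other hand, $\|\tilde v^+-\tilde v^-\|_2^2\sim Ct^{3/2}$ as $t\downarrow0$, with $C>0$. The two signs therefore give different solutions. $\square$

**7.2.** For $n>3$, add $n-3$ periodic space variables on which the solutions do not depend, and add to $F$ half the squared norm of the new columns. Theorems 3.1 and 7.1 then hold on $\mathbb R^3\times\mathbb T^{n-3}$ and $\Omega\times\mathbb T^{n-3}$. Together with theorem 3.2, this shows that strong solutions are unique for all regular potentials, and all $m$, exactly in dimensions one and two.

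We have not determined the least $m$ for which uniqueness fails. The construction says nothing about a prescribed integrand, such as that of the vectorial $p$-Laplacian.

## References

[1] H. W. Alt, S. Luckhaus (1983) Quasilinear elliptic-parabolic differential equations, *Math. Z.*, **183**, 311–341.

[2] H. Attouch, J. Bolte, P. Redont, M. Teboulle (2004) Singular Riemannian barrier methods and gradient-projection dynamical systems for constrained optimization, *Optimization*, **53**, 435–454.

[3] R. Berthier, L. Pillaud-Vivien (2026) Incremental learning in mirror flows, arXiv:2606.23198.

[4] H. Brézis (1973) Opérateurs maximaux monotones, *Mathematics Studies 5*, North-Holland.

[5] E. DiBenedetto, R. E. Showalter (1981) Implicit degenerate evolution equations and applications, *SIAM J. Math. Anal.*, **12**, 731–751.

[6] M. Ghomi (2002) The problem of optimal smoothing for convex functions, *Proc. Amer. Math. Soc.*, **130**, 2255–2259.

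[7] R. Hynd (2017) Partial regularity for doubly nonlinear parabolic systems of the first type, arXiv preprint.

[8] H. Jia, V. Šverák (2015) Are the incompressible 3d Navier-Stokes equations locally ill-posed in the natural energy space?, *J. Funct. Anal.*, **268**, 3734–3766.

[9] N. Kenmochi, I. Pawlow (1986) A class of doubly nonlinear elliptic-parabolic equations with time dependent constraints, *Nonlinear Analysis*, **10**, 1181–1202.

[10] C. Mooney (2017) Finite time blowup for parabolic systems in two dimensions, *Arch. Ration. Mech. Anal.*, **223**, 1039–1055.

[11] C. Mooney, O. Savin (2016) Some singular minimizers in low dimensions in the calculus of variations, *Arch. Ration. Mech. Anal.*, **221**, 1–22.

[12] S. Müller, M. O. Rieger, V. Šverák (2005) Parabolic systems with nowhere smooth solutions, *Arch. Ration. Mech. Anal.*, **177**, 1–20.

[13] S. Ohta, K.-T. Sturm (2012) Non-contraction of heat flow on Minkowski spaces, *Arch. Ration. Mech. Anal.*, **204**, 917–944.

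[14] F. Otto (1996) $L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations, *J. Differential Equations*, **131**, 20–38.

[15] J. Stará, O. John (1995) Some (new) counterexamples of parabolic systems, *Comment. Math. Univ. Carolin.*, **36**, 503–510.

[16] V. Šverák, X. Yan (2002) Non-Lipschitz minimizers of smooth uniformly convex functionals, *Proc. Natl. Acad. Sci. USA*, **99**, 15269–15276.

[17] M. Trokhimtchouk (2010) Everywhere regularity of certain nonlinear diffusion systems, *Calc. Var. Partial Differential Equations*, **37**, 407–422.
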